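\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newcommand{\e}{\mathbb{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\rct}{\textnormal{rct}}
\newcommand{\obs}{\textnormal{obs}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\cs}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}

\title{Transporting treatment effects under nonadditive site and year dependence: optimal inference on every design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Experiments used to calibrate an observational dataset often share sites and years, with many site-year combinations missing. We allow site and year effects to interact arbitrarily and construct an asymptotically valid confidence interval for the transported treatment effect. The only condition on the design is that its maximum matching grows, which is necessary for consistent estimation. The estimator attains the minimax rate and comes arbitrarily close to the minimax constant. Neither positivity nor a correct calibration is required. The main obstacle is that on some designs no rate-optimal weighted average is asymptotically normal. We prove that the optimally weighted average is always asymptotically normal \emph{conditionally} on a small set of sites and years computed from the design, and we estimate its random conditional variance. This result applies to general two-way clustered arrays and is false for three crossed factors. We also show that estimators monotone in the outcomes can lose a square root in effective sample size, and we identify the limit of mixed model calibration.
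\end{abstract}

\section{Introduction}

An experiment rarely covers the population for which its conclusions are wanted. If a large observational dataset with biased outcomes does cover that population, one can learn a treatment-control contrast from it, regress the experimental effects on this contrast, and average the fitted values. Li (2026) showed that this procedure has a well-defined estimand $\bar\tau$ without positivity, that $\bar\tau$ is the transported average treatment effect (ATE) when the calibration is correct, and that inference for $\bar\tau$ is efficient when the experiments are independent and identically distributed (i.i.d.).

The experiments that motivated the method are unlikely to be independent. The crop rotation data of Kluger et al.\ (2022) contain 611 experiments, but these fall in 89 site-years drawn from 11 sites and 17 years. Kluger et al.\ therefore calibrated with random effects for site and year. Li (2026) leaves open what such a calibration estimates, how to do inference, and whether another estimator should be used.

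Two features make these questions difficult. First, pooled experiments form an irregular design. A few long-running sites may hold most of the data, and an unweighted average can then be inconsistent even though consistent estimators exist. Second, an additive random effects model is not enough. The influence function of $\bar\tau$ is a function of the covariates multiplied by a residual. Even if both factors are additive in site and year effects, their product contains site-by-year interactions. Such interactions can make every rate-optimal weighted average non-Gaussian in the limit, even when all variance components are positive.

We give a procedure that handles both features on every design where consistent estimation is possible. The effective sample size is the conductance $\kappa$ of an electrical network built from the design, and the optimal weights are its currents. Our main result, Theorem~\ref{thm:core}, shows that these currents always admit a \emph{core}: a set of sites and years whose own contribution to the error is negligible, and given whose latent variables the error is approximately normal. The conditional variance is random, but a modification of the two-way cluster-robust formula estimates it. This yields Gaussian confidence intervals for $\bar\tau$ (Theorem~\ref{thm:inference}) around an estimator with nearly minimax risk (Theorem~\ref{thm:efficiency}), with no balance, sparsity or cluster size conditions.

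\subsection{Related work}

Parametric corrections of an observational contrast appear in Kallus et al.\ (2018). We take the estimand and the treatment of the observational data from Li (2026).

Two-way cluster-robust standard errors (Cameron et al., 2011) have been justified for exchangeable arrays by Davezies et al.\ (2021). Yap (2025) covers unbalanced designs under more general dependence than ours, but requires each squared cluster size to be negligible relative to the variance of the sum. Menzel (2021) showed that interactions give non-Gaussian limits on complete tables when the main effects degenerate. Davezies et al.\ (2025) and Hounyo and Lin (2026) develop inference for that situation. The non-normality treated here has a different source, namely the design.

One can restore independence by using a matching, that is, a set of cells with no site or year in common. Hounyo et al.\ (2026) use matchings for uniform inference, and Wang et al.\ (2017) prove concentration inequalities in which the fractional matching number is the effective sample size. We show that the true effective sample size can be of the order of the \emph{square} of the matching number.

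For mixed models with additive crossed effects, see Gao and Owen (2020), Ghosh et al.\ (2022) and Lyu et al.\ (2024). Our weights are the generalized least squares (GLS) weights for the mean in such a model. The link between least squares in designs and electrical networks is classical (Tjur, 1991), as are the network facts we start from (Doyle and Snell, 1984). We also borrow two ideas from probability: quadratic forms with small operator norm are nearly Gaussian (de Jong, 1987), and a polynomial can be regularized by conditioning on influential variables (Diakonikolas et al., 2014). To our knowledge, the existence of a negligible conditioning set for every design, and the resulting inference, are new.

Section~\ref{sec:estimand} defines the model and its effective sample size. Sections~\ref{sec:estimation} and~\ref{sec:efficiency} give the procedure and its guarantees. Section~\ref{sec:examples} works through two designs, and Section~\ref{sec:conclusion} concludes.

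\section{The estimand and the effective sample size}
\label{sec:estimand}

A \emph{design} is a nonrandom set $\cc$ of $n$ cells $(i,j)$, where $i$ is a site and $j$ is a year. We view it as a bipartite graph without isolated vertices. In each cell we observe an experimental treatment effect $D_{ij}$ and covariates $X_{ij}$.

\begin{assumption}
\label{as:array}
$(D_{ij},X_{ij})=F(U_i,V_j,\xi_{ij})$ for an unknown measurable $F$, where all $U_i$, $V_j$ and $\xi_{ij}$ are independent uniform variables.
\end{assumption}

This is the general form of a dissociated, separately exchangeable array (Aldous, 1981). The i.i.d.\ model is the case in which no two cells share a site or a year. We write $\e_\rct$ for expectation under the law of one cell and $\e_\obs$ for expectation in the target population.

Let $\Delta(x)$ be the difference in mean observational outcomes between treated and control units with covariates $x$. For a known basis $\psi$ containing an intercept, abbreviate $\psi(\Delta(X))$ to $\psi$ and put
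\[
\Psi=\e_\rct[\psi\psi^\top],\qquad m=\e_\obs[\psi],\qquad \bar\beta=\Psi^{-1}\e_\rct[\psi D],\qquad \bar\alpha=\Psi^{-1}m.
\]
The estimand of Li (2026) and its experimental influence function are
\begin{equation}
\label{eq:phi}
\bar\tau=m^\top\bar\beta,\qquad \phi(D,X)=\bar\alpha^\top\psi\,(D-\bar\beta^\top\psi).
\end{equation}
If the conditional ATE is the same linear function of $\psi$ in both populations, then $\bar\tau$ equals the transported ATE $\tau$.

Any square integrable $f_{ij}=f(D_{ij},X_{ij})$ has the Hoeffding decomposition
\begin{equation}
\label{eq:hoeffding}
f_{ij}-\e_\rct f=a_i+b_j+h_{ij},\qquad \e a_i=\e b_j=\e[h_{ij}\mid U_i]=\e[h_{ij}\mid V_j]=0,
\end{equation}
where $a_i$, $b_j$ and $h_{ij}$ are functions of $U_i$, $V_j$ and $(U_i,V_j,\xi_{ij})$, respectively. All these terms are uncorrelated. Call $s=(s_0,s_1,s_2)=(\e h_{ij}^2,\e a_i^2,\e b_j^2)$ the \emph{variance components} of $f$. If $w$ is a weight matrix supported on $\cc$, with row sums $w_{i\cdot}$ and column sums $w_{\cdot j}$, then $\sum w_{ij}f_{ij}$ has variance
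\[
\ce_s(w)=s_0\sum_{i,j}w_{ij}^2+s_1\sum_i w_{i\cdot}^2+s_2\sum_j w_{\cdot j}^2 .
\]
With $\one$ denoting a vector of ones, define
\[
R(s)=\min\Big\{\ce_s(w):\sum w_{ij}=1\Big\},\qquad \kappa=1/R(\one),
\]
and let $w^s$ be the minimizer when $s\in(0,\infty)^3$. To see the network, join a source to each site by a resistor $s_1$, each year to a sink by a resistor $s_2$, and site $i$ to year $j$ by a resistor $s_0$ when $(i,j)\in\cc$. Then $R(s)$ is the effective resistance and $w^s$ is the unit current. Entries of $w^s$ can be negative.

Let $\nu$ be the size of a maximum matching in $\cc$. For lower bounds, let $P_\theta$ be the law with $D_{ij}=\theta+a_i+b_j+e_{ij}$, where the effects are independent standard normals and the covariates are i.i.d.\ and independent of them. Under $P_\theta$ the calibration is correct and $\bar\tau=\theta$.

\begin{proposition}
\label{prop:size}
Every design satisfies $\nu/3\le\kappa\le\nu+\nu^2/4$. Every estimator $T$ satisfies
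\[
\sup_{0\le\theta\le2}P_\theta\big(|T-\theta|\ge\kappa^{-1/2}/2\big)\ge1/4 .
\]
If $T$ is nondecreasing in each $D_{ij}$, the same bound holds with $\nu$ in place of $\kappa$.
\end{proposition}

\begin{proof}
Equal weights on a maximum matching give $R(\one)\le3/\nu$. By K\"onig's theorem there are sets $I_0$ of sites and $J_0$ of years that meet every cell and have $|I_0|+|J_0|=\nu$. Weights summing to one therefore satisfy
\begin{equation}
\label{eq:cover}
1=\sum_{i\in I_0}w_{i\cdot}+\sum_{j\in J_0}w_{\cdot j}-\sum_{I_0\times J_0}w_{ij},
\end{equation}
and Cauchy--Schwarz gives $1\le(\nu+\nu^2/4)\ce_{\one}(w)$.

The Kullback--Leibler divergence between $P_0$ and $P_\theta$ is $\kappa\theta^2/2$. At $\theta=\kappa^{-1/2}$, Pinsker's inequality bounds their total variation distance by $1/2$. Hence $P_0(T\ge\theta/2)+P_\theta(T<\theta/2)\ge1/2$, which gives the first lower bound.

Now let $\theta=\nu^{-1/2}$. Obtain $P'$ from $P_0$ by adding $\theta$ to $a_i$ for $i\in I_0$ and to $b_j$ for $j\in J_0$. The total variation distance from $P_0$ is again at most $1/2$. Every $D_{ij}$ has increased by at least $\theta$, so a nondecreasing $T$ has $P_\theta(T<\theta/2)\ge P'(T<\theta/2)$. The same argument applies.
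\end{proof}

Thus consistent estimation requires $\kappa\to\infty$, or equivalently $\nu\to\infty$. When $\kappa$ is of larger order than $\nu$, no monotone estimator attains the rate $\kappa^{-1/2}$. In particular, negative weights are then unavoidable.

It may seem natural to reach this rate by fitting a mixed model. Doing so changes the estimand. Let $Z_1$ and $Z_2$ be the incidence matrices of cells with sites and years, and put
\[
\Omega_s=s_0I+s_1Z_1Z_1^\top+s_2Z_2Z_2^\top,\qquad P_s=\Omega_s^{-1}-R(s)\,\Omega_s^{-1}\one\one^\top\Omega_s^{-1}.
\]
With $Z_0=I$, let $t_k=n^{-1}\mathrm{tr}(Z_k^\top P_sZ_k)$. Let $\hat\tau_{\rm mix}(s)$ be the target average of the GLS fit of $D$ on $(1,\Delta(X))$ with working covariance $\Omega_s$, taking $\Delta$ and $m$ as known.

\begin{proposition}
\label{prop:mixed}
Fix $F$ with $\Delta(X)$ bounded and $\e_\rct D^2<\infty$. Let $S_0>0,S_1,S_2$ be the variance components of $\Delta(X)$, and let $C_0,C_1,C_2$ be the covariances between the corresponding terms of \eqref{eq:hoeffding} for $\Delta(X)$ and $D$. If the largest number of cells in any site or year is $o(n)$, then
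\[
\hat\tau_{\rm mix}(s)=\e_\rct D+\big(\e_\obs\Delta-\e_\rct\Delta\big)\frac{t_0C_0+t_1C_1+t_2C_2}{t_0S_0+t_1S_1+t_2S_2}+o_p(1),
\]
uniformly over $s$ in compact subsets of $(0,\infty)^3$.
\end{proposition}

The proof is in Appendix~\ref{app:mixed}. Uniformity allows $s$ to be estimated within such a set. The estimand $\bar\tau$ corresponds to $t_0=t_1=t_2$, whereas on a large complete table $t_1,t_2\to0$. This is a crossed version of the distinction between within and between slopes (Mundlak, 1978), and it matters even under correct calibration. Take $\Delta(X_{ij})=X_{ij}=u_i+e_{ij}$ and $D_{ij}=1/2+u_i-e_{ij}$, with all $u_i$ and $e_{ij}$ i.i.d.\ uniform on $[-1,1]$. By symmetry $\e_\rct[D\mid X]=1/2$, so $\tau=\bar\tau=1/2$. If $\e_\obs X=1$, mixed model calibration on a complete table converges to $-1/2$.

\section{Estimation and inference}
\label{sec:estimation}

We keep the estimand $\bar\tau$ by applying the scalar weights $w^s_{ij}$ to the ordinary least squares equations. Fix a finite nonempty set $\cs\subset(0,\infty)^3$ of candidate variance components. The choice $\cs=\{\one\}$ suffices for valid inference at the optimal rate. Write $w^\lambda=\sum_{s\in\cs}\lambda_sw^s$ and $\bar w_{ij}=\max_{s\in\cs}|w_{ij}^s|$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and set subscripts select rows and columns.

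For a set $H$ of sites and a set $K$ of years, let
\begin{equation}
\label{eq:eps}
\epsilon(H,K)=\frac{(|H|+1)(|K|+1)}{\kappa}+\kappa\,\|\bar w_{H^c,K^c}\|^2 .
\end{equation}
The \emph{core} $(H,K)$ minimizes \eqref{eq:eps} among sets of the form $H=\{i:\sum_j\bar w_{ij}^2>x\}$ and $K=\{j:\sum_i\bar w_{ij}^2>y\}$. Call the minimum $\epsilon$. The first term of \eqref{eq:eps} controls the contribution of the core itself. The second controls the non-Gaussian interactions left after conditioning on it. Both depend only on the design and $\cs$.

Next we define the variance estimate. Let $\Pi$ be the orthogonal projection onto the span of those left singular vectors of the matrices $w^s_{H^c,\cdot}$, $s\in\cs$, whose squared singular values exceed $\sqrt\epsilon/\kappa$. For an array $f$, let $\bar f_{\cdot j}$ be its unweighted average over the cells of year $j$, and set
\[
Q_1(w,f)=\Big\|(I-\Pi)\Big(\sum_jw_{ij}f_{ij}\Big)_{i\notin H}\Big\|^2-\sum_{j\in K}\big\|(I-\Pi)w_{H^c,j}\big\|^2\,\bar f_{\cdot j}^{\,2}.
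\]
Define $Q_2$, with its own projection, by exchanging the roles of sites and years. Finally, let
\begin{equation}
\label{eq:Gamma_hat}
\hat\Gamma(w,f)=Q_1(w,f)+Q_2(w,f)-\sum_{i\notin H,\,j\notin K}w_{ij}^2f_{ij}^2 .
\end{equation}
If the core is empty and $\epsilon\le1$, both projections vanish and \eqref{eq:Gamma_hat} is the formula of Cameron et al.\ (2011).

The procedure is as follows.
\begin{enumerate}
\item From the observational data, compute estimates $\hat\Delta$ and $\hat m$ of $\Delta$ and $m$. Put $\hat\psi_{ij}=\psi(\hat\Delta(X_{ij}))$.
\item Compute $\hat\Psi=\sum w^{\one}_{ij}\hat\psi_{ij}\hat\psi_{ij}^\top$, $\hat\beta=\hat\Psi^{-1}\sum w^{\one}_{ij}\hat\psi_{ij}D_{ij}$ and $\hat\alpha=\hat\Psi^{-1}\hat m$. Put $\hat\phi_{ij}=\hat\alpha^\top\hat\psi_{ij}(D_{ij}-\hat\beta^\top\hat\psi_{ij})$.
\item Let $\hat\Sigma$ be the symmetric matrix of the quadratic form $\lambda\mapsto\hat\Gamma(w^\lambda,\hat\phi)$, with any negative eigenvalues set to zero. Let $\hat\lambda$ minimize $\lambda^\top\hat\Sigma\lambda$ over the probability simplex, and let $\hat\sigma^2$ be the minimum.
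\item For a constant $\delta\ge0$, report
\begin{equation}
\label{eq:ci}
\hat\tau=\hat m^\top\hat\beta+\sum w_{ij}^{\hat\lambda}\hat\phi_{ij}\qquad\text{and the interval}\qquad \hat\tau\pm z_{1-\alpha/2}\sqrt{\hat\sigma^2+\delta/\kappa}.
\end{equation}
\end{enumerate}
When $\cs=\{\one\}$, the sum in \eqref{eq:ci} is zero and $\hat\tau$ is a weighted least squares calibration. When the design is a matching, $\hat\tau$ is the estimator of Li (2026).

Our main theorem does not depend on the calibration setting. Call $\phi_{ij}=a_i+b_j+h_{ij}$ a \emph{crossed array} if its terms are functions of $U_i$, $V_j$ and $(U_i,V_j,\xi_{ij})$, centered as in \eqref{eq:hoeffding}, with fourth moments at most $M$. The functions may differ across sites, years and cells. Let $\cg$ be generated by the $U_i$, $V_j$ and $\xi_{ij}$ with $i\in H$ and $j\in K$, and put $\Gamma(w)=\var(\sum w_{ij}\phi_{ij}\mid\cg)$.

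\begin{theorem}
\label{thm:core}
There is a constant $C$, depending only on $\cs$ and $M$, such that every design with $\kappa\ge C$ has
\begin{equation}
\label{eq:eps_bound}
\epsilon\le C\,\frac{\log\log\kappa}{\log\kappa}.
\end{equation}
Moreover, if $\epsilon\le1$, then for every crossed array, every $w=w^\lambda$ with $\|\lambda\|_1\le1$, and every real $t$,
\begin{align}
\e\Big|\e\Big[e^{\mathrm{i}t\sqrt\kappa\sum w_{ij}\phi_{ij}}\,\Big|\,\cg\Big]-e^{-t^2\kappa\Gamma(w)/2}\Big|&\le C(1+|t|^3)\,\epsilon^{1/2},\label{eq:clt}\\
\kappa\,\e\big|\hat\Gamma(w,\phi)-\Gamma(w)\big|&\le C\epsilon^{1/4}.\label{eq:var}
\end{align}
\end{theorem}

The bound \eqref{eq:eps_bound} comes from the network. Each weight is proportional to the difference between the potentials of its site and its year. Small weights join nearby potentials, and a narrow range of potentials dissipates little energy, so the small weights have small operator norm. The large weights are few. Every dense block that they form is short in one of its two directions, and the core takes the short side of each block.

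To apply the theorem to $\bar\tau$ we need two further conditions.

\begin{assumption}
\label{as:moments}
For a constant $M$, we have $\e_\rct D^4\le M$ and $\Psi\succeq I/M$, and both $\|\psi(\Delta(x))\|$ and $\|\psi(\hat\Delta(x))\|$ are at most $M$ for all $x$.
\end{assumption}

\begin{assumption}
\label{as:obs}
The pair $(\hat\Delta,\hat m)$ is independent of the experiment, and
\[
\|\psi\circ\hat\Delta-\psi\circ\Delta\|_{2,\rct}+\|\hat m-m\|=o_p(\kappa^{-1/2}).
\]
\end{assumption}

Assumption~\ref{as:obs} is the requirement of Li (2026) with $n$ replaced by the smaller number $\kappa$. Below, both the design and the distributions may change along the sequence, so the conclusions are uniform over both.

\begin{theorem}
\label{thm:inference}
Suppose Assumptions~\ref{as:array}--\ref{as:obs} hold along a sequence of designs with $\nu\to\infty$. Then $\hat\tau-\bar\tau$ and $\hat\sigma$ are $O_p(\kappa^{-1/2})$, and for each fixed $\delta>0$ the interval \eqref{eq:ci} has asymptotic coverage at least $1-\alpha$ for $\bar\tau$. If, in addition, the function $\phi$ in \eqref{eq:phi} and its variance components $s$ satisfy
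\begin{equation}
\label{eq:nondegenerate}
\liminf\kappa R(s)>0\qquad\text{and}\qquad 1/\var(\phi_{ij}\mid U_i,V_j)=O_p(1),
\end{equation}
then
\[
(\hat\tau-\bar\tau)/\hat\sigma\ \stackrel{d}{\rightarrow}\ \mathcal N(0,1).
\]
\end{theorem}

For a fixed law, \eqref{eq:nondegenerate} holds on every design as soon as $s_1,s_2>0$ and the conditional variance is almost surely positive, because $\kappa R(s)\ge\min_ks_k$. The interval with $\delta=0$ is then asymptotically exact. A positive $\delta$ protects against degenerate laws such as those of Menzel (2021).

\section{Minimax efficiency}
\label{sec:efficiency}

Proposition~\ref{prop:size} and Theorem~\ref{thm:inference} show that $\kappa^{-1/2}$ is the minimax rate. With a fine grid $\cs$, step 3 also approaches the best constant. It does so without estimating the variance components, which some designs do not permit.

\begin{theorem}
\label{thm:efficiency}
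Let $\nu\to\infty$ and $\eta\in(0,1)$.
\begin{enumerate}
\item[(a)] Suppose Assumptions~\ref{as:array}--\ref{as:obs} hold and the variance components $s$ of $\phi$ lie in $[1/M,M]^3$. Choose $\cs$ so that each such $s$ has some $s'\in\cs$ with $s\le s'\le(1+\eta)s$ coordinatewise. Then for every $A<\infty$,
\[
\limsup\ \e\min\{(\hat\tau-\bar\tau)^2/R(s),\,A\}\le1+\eta .
\]
\item[(b)] Fix $s\in(0,\infty)^3$, a contrast $\Delta$, and experimental and target covariate distributions such that $\psi$ is bounded, $\Psi$ is invertible and $\Pr_\rct(\bar\alpha^\top\psi=0)=0$. There are laws $F_\theta$, $|\theta|\le1$, with these covariate distributions and uniformly bounded $\e_\rct D^4$, such that $\bar\tau=\theta$, the variance components of $\phi$ at $\theta=0$ are $s$, and every sequence of estimators $T$ satisfies
\[
\lim_{A\to\infty}\liminf\ \sup_{\theta^2\le AR(s)}\e_\theta\min\{(T-\theta)^2/R(s),\,A\}\ge1-\eta .
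\]
\end{enumerate}
\end{theorem}

Part (b) allows nonlinear estimators that know $\Delta$ and $m$. On a matching, $R(s)=\var(\phi)/n$, which is the efficiency bound of Li (2026). The effective resistance is thus the minimax counterpart of that bound for a general design.

\section{Examples}
\label{sec:examples}

\subsection{Long-term sites combined with a short campaign}

Suppose a set $I_0$ of $k$ sites is observed in all of $k+\ell$ years. In a set $J_0$ of $k$ of those years, $\ell$ further sites are observed. Let $k\to\infty$ and $\ell/k^2\to\infty$, so that $\nu=2k$.

Let $w^*$ equal $-1/k^2$ on $I_0\times J_0$ and $1/(k\ell)$ on all other cells. These weights sum to one, and $\ce_{\one}(w^*)=1/k^2+2/(k\ell)+2/\ell$. With Proposition~\ref{prop:size}, this gives $\kappa\sim k^2=\nu^2/4$. The optimal error is therefore of order $1/k$, while monotone estimators cannot improve on $1/\sqrt k$. Orthogonality at the minimizer also gives $\ce_{\one}(w^*-w^{\one})=\ce_{\one}(w^*)-R(\one)=o(k^{-2})$.

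\begin{proposition}
\label{prop:L}
On this design, let $\phi_{ij}=a_i+b_j+a_i'b_j'+e_{ij}$ with independent standard normal variables. No weights with $\sum w_{ij}=1$ and $\ce_{\one}(w)=O(1/\kappa)$ make $\sqrt\kappa\sum w_{ij}\phi_{ij}$ asymptotically normal. For the weights $w^{\one}$, the usual two-way cluster-robust variance estimate is negative with probability tending to $1-2/e\approx0.26$.
\end{proposition}

\begin{proof}
For such weights, the first two sums in \eqref{eq:cover} are $O(k^{-1/2})$. Hence $\sum_{I_0\times J_0}w_{ij}\to-1$ and $\|w\|\ge(1+o(1))/k$. The fourth cumulant of $k\sum w_{ij}\phi_{ij}$ is $6k^4\,\mathrm{tr}\{(ww^\top)^2\}\ge6+o(1)$. This variable is a Gaussian polynomial of degree two with bounded variance, so each of its moments is bounded. It cannot converge to a normal law.

The variance estimate is $\sum_i(\sum_jw_{ij}\phi_{ij})^2+\sum_j(\sum_iw_{ij}\phi_{ij})^2-\sum w_{ij}^2\phi_{ij}^2$. Each term is a squared seminorm of $w$ with mean $O(\ce_{\one}(w))$, so we may replace $w^{\one}$ by $w^*$. Put $\zeta=k^{-1/2}\sum_{J_0}b_j$ and $\zeta'=k^{-1/2}\sum_{J_0}b_j'$. Then $k^2$ times the first term is
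\[
\frac1k\sum_{i\in I_0}\Big(\zeta+a_i'\zeta'+k^{-1/2}\sum_{j\in J_0}e_{ij}\Big)^2+o_p(1)=\zeta^2+\zeta'^2+1+o_p(1).
\]
The second term is symmetric, and $k^2$ times the third sum tends to $4$. The rescaled estimate therefore converges to $\chi^2_4-2$.
\end{proof}

Here $k\sum w^{\one}_{ij}\phi_{ij}$ converges to $\zeta_1\zeta_2+\zeta_3$ for independent standard normals. Taking $H=\emptyset$ and $K=J_0$ freezes $\zeta_2$ and leaves a normal law with variance $1+\zeta_2^2$. This is the random variance that \eqref{eq:Gamma_hat} is built to estimate.

\subsection{Three crossed factors}

Theorem~\ref{thm:core} is special to two factors. With three, a cell has seven effects, one for each nonempty subset of its indices. Let $\ce(w)$ be the sum of squares of the seven corresponding margins of $w$. Let $\phi$ be the array in which each entry is the sum of its seven effects, all effects being independent uniform signs. Then $\var(\sum w\phi)=\ce(w)$.

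\begin{proposition}
\label{prop:three}
There are three-factor designs with $R_*=\min_{\sum w=1}\ce(w)\to0$ that have the following property. For any weights with $\sum w=1$ and $\ce(w)=O(R_*)$, no subsequential limit of $\sum w\phi/\sqrt{\ce(w)}$ is a scale mixture of centered normal laws.
\end{proposition}

\begin{proof}
For $r=0,\dots,L$, take disjoint groups of levels $I_r$, $J_r$, $K_r$ in the three factors, and two more groups $J_*$, $K_*$. The groups $I_0$, $J_*$, $K_*$ have size $4^L$, and every other group with index $r$ has size $3^{L-r}$. The design consists of the complete blocks
\[
I_r\times J_r\times K_*,\quad I_r\times J_*\times K_r\quad(r\ge0),\qquad I_r\times J_{r-1}\times K_{r-1}\quad(r\ge1).
\]
Spread weights $2^{-r-1}$, $2^{-r-1}$ and $-2^{-r}$ evenly over these blocks. The total is one. One-way margins vanish except on the three large groups and on the singletons $J_L$, $K_L$, and they contribute $O(4^{-L})$ to $\ce$. Each higher margin involves only one block, and together they contribute $O(\sum_r4^{-r}9^{r-L})=O(4^{-L})$. Thus $R_*=O(4^{-L})$.

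Give a level $u$ the value $x_u=1-2^r$ on $I_r$, $x_u=2^r$ on $J_r\cup K_r$, and $x_u=0$ on $J_*\cup K_*$. The three values in any cell sum to one. Hence $\sum_ux_uw_u=1$ for any weights summing to one, where $w_u$ is the margin of level $u$. The groups with $r\le L-d$ have $\sum x_u^2\le12(3/4)^d4^L$. If $\ce(w)=O(4^{-L})$, Cauchy--Schwarz bounds their contribution by $1/2$ for a large constant $d$. Fewer than $3^{d+1}$ levels with $x_u\ne0$ remain, so one of them has $|w_u|\ge c2^{-L}$ for a constant $c>0$. The characteristic function of the standardized sum contains the factor $\cos(tw_u/\sqrt{\ce(w)})$, which has a zero in a bounded interval. Any limiting characteristic function therefore has a zero, whereas that of a scale mixture of centered normals is positive.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

When experiments share sites and years, the information they carry about a transported effect is measured by the conductance of the design. Whenever that conductance diverges, rate-optimal estimation and Gaussian confidence intervals are available together, without additivity, balance, positivity or a correct calibration.

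The results are asymptotic, and we have not studied their accuracy with as few as 11 sites. The worst-case bound on $\epsilon$ decays only logarithmically, although $\epsilon$ is computable and is of order $1/\kappa$ on matchings and complete tables. Under degenerate laws, the interval with $\delta>0$ remains valid but does not shrink faster than $\kappa^{-1/2}$. Finally, we have assumed that the observational data are independent of the experiment and have negligible error. If the two datasets share a small number of random year effects, their errors must be analyzed jointly.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aldous, D. J. (1981). Representations for partially exchangeable arrays of random variables. \emph{J. Multivariate Anal.} 11.

Cameron, A. C., Gelbach, J. B. and Miller, D. L. (2011). Robust inference with multiway clustering. \emph{J. Bus. Econom. Statist.} 29.

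Davezies, L., D'Haultf{\oe}uille, X. and Guyonvarch, Y. (2021). Empirical process results for exchangeable arrays. \emph{Ann. Statist.} 49.

Davezies, L., D'Haultf{\oe}uille, X. and Guyonvarch, Y. (2025). Analytic inference with two-way clustering. Preprint.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. \emph{Probab. Theory Related Fields} 75.

Diakonikolas, I., Servedio, R. A., Tan, L.-Y. and Wan, A. (2014). A regularity lemma and low-weight approximators for low-degree polynomial threshold functions. \emph{Theory Comput.} 10.

Doyle, P. G. and Snell, J. L. (1984). \emph{Random Walks and Electric Networks}. Mathematical Association of America.

Gao, K. and Owen, A. B. (2020). Estimation and inference for very large linear mixed effects models. \emph{Statist. Sinica} 30.

Ghosh, S., Hastie, T. and Owen, A. B. (2022). Backfitting for large scale crossed random effects regressions. \emph{Ann. Statist.} 50.

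Hounyo, U. and Lin, J. (2026). Beyond Gaussian limits: panel inference with spatially and serially dependent common effects. arXiv:2605.00709.

Hounyo, U., Lin, J., Song, X. and Wang, H. (2026). Uniform inference for two-way clustered data. arXiv:2611.16584.

Kallus, N., Puli, A. M. and Shalit, U. (2018). Removing hidden confounding by experimental grounding. \emph{NeurIPS} 31.

Kluger, D. M., Owen, A. B. and Lobell, D. B. (2022). Combining randomized field experiments with observational satellite data to assess the benefits of crop rotations on yields. \emph{Environ. Res. Lett.} 17.

Li, H. H. (2026). Transporting treatment effects by calibrating large-scale observational outcomes. arXiv:2605.07285.

Lyu, Z., Sisson, S. A. and Welsh, A. H. (2024). Increasing dimension asymptotics for two-way crossed mixed effect models. arXiv:2401.06446.

Menzel, K. (2021). Bootstrap with cluster-dependence in two or more dimensions. \emph{Econometrica} 89.

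Mundlak, Y. (1978). On the pooling of time series and cross section data. \emph{Econometrica} 46.

Tjur, T. (1991). Block designs and electrical networks. \emph{Ann. Statist.} 19.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Wang, Y., Guo, Z.-C. and Ramon, J. (2017). Learning from networked examples. \emph{Algorithmic Learning Theory}; arXiv:1405.2600.

Yap, L. (2025). Asymptotic theory for two-way clustering. \emph{J. Econometrics}; arXiv:2301.03805.
\par}

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:core}}

Throughout, $C$ depends only on $\cs$ and $M$. We rescale the weights as $v^s=\kappa w^s$, $\bar v=\kappa\bar w$ and $v=\kappa w^\lambda$. Let $r_i$ and $c_j$ be the row and column sums of $v$, and define the loads $I_i=\sum_j\bar v_{ij}^2$ and $I_j'=\sum_i\bar v_{ij}^2$. We use repeatedly that if $|A|\le B$ entrywise, then $\|A\|\le\|B\|$.

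\begin{lemma}
\label{lem:flow}
For $\|\lambda\|_1\le1$ we have $|v_{ij}|\le\bar v_{ij}\le C$, $|r_i|\le C$, $|c_j|\le C$, and $\|\bar v\|_F^2+\|r\|^2+\|c\|^2\le C\kappa$. For every $\eta>0$, the matrix with entries $\bar v_{ij}1\{\bar v_{ij}\le\eta\}$ has squared operator norm at most $C\eta\kappa$.
\end{lemma}

\begin{proof}
Since $\cs$ is finite and $\bar v_{ij}1\{\bar v_{ij}\le\eta\}\le\sum_s|v^s_{ij}|1\{|v_{ij}^s|\le\eta\}$, it suffices to treat $v=v^s$ for one $s$. Put $\varrho=\kappa R(s)$, which lies between $\min_ks_k$ and $\max_ks_k$. Then $\ce_s(v)=\varrho\kappa$, which bounds the sums of squares.

The first-order condition for $w^s$ is $s_0v_{ij}+s_1r_i+s_2c_j=\varrho$ on $\cc$. Define potentials $p_i=1-s_1r_i/\varrho$ and $q_j=s_2c_j/\varrho$, and let $\gamma=\varrho/s_0$. Then $v_{ij}=\gamma(p_i-q_j)$ on $\cc$. Summing over a row or a column gives
\[
s_0(1-p_i)=s_1\sum_{j:(i,j)\in\cc}(p_i-q_j),\qquad s_0q_j=s_2\sum_{i:(i,j)\in\cc}(p_i-q_j).
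\]
So each $p_i$ is an average, with positive weights, of $1$ and the neighboring potentials. Each $q_j$ is such an average of $0$ and the neighboring potentials. Considering the largest and smallest potential shows that all lie in $[0,1]$. Hence $|v_{ij}|\le C$ and $0\le r_i,c_j\le C$.

Let $J=[x_0,x_0+|J|]$ be an interval and put $g(x)=\min\{(x-x_0)_+,|J|\}$. Since $r_i,c_j\ge0$ and $\sum r_i=\kappa$,
\[
\sum_{\cc}v_{ij}\{g(p_i)-g(q_j)\}=\sum_ir_ig(p_i)-\sum_jc_jg(q_j)\le\kappa|J|.
\]
Every term on the left is nonnegative, and it equals $v_{ij}^2/\gamma$ when both potentials lie in $J$. Therefore
\begin{equation}
\label{eq:band}
\sum_{i,j:\ p_i,q_j\in J}v_{ij}^2\le\gamma\kappa|J|.
\end{equation}
Partition the line into intervals $J_l$ of length $\eta/\gamma$, and let $J_l^+=J_{l-1}\cup J_l\cup J_{l+1}$. Let $u_{ij}=|v_{ij}|1\{|v_{ij}|\le\eta\}$. If $u_{ij}\ne0$ and $p_i\in J_l$, then $q_j\in J_l^+$. By \eqref{eq:band}, the rows of $u$ with $p_i\in J_l$ have squared Frobenius norm at most $3\eta\kappa$. For any vector $x$ it follows that
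\[
\|ux\|^2\le3\eta\kappa\sum_l\sum_{j:\,q_j\in J_l^+}x_j^2=9\eta\kappa\|x\|^2.\qedhere
\]
\end{proof}

\paragraph{Step 1: a small core exists.}
Let $d\ge2$ be the largest integer with $d^{6d}\le\kappa$, so that $1/d\le C\log\log\kappa/\log\kappa$. Put $L=d^3$. The $d$ intervals $(x/L,xL]$ with $x\in\{1,L^2,\dots,L^{2d-2}\}$ are disjoint. For one such $x$, the sites with $I_i\in(x/L,xL]$ therefore have total load at most $C\kappa/d$. Take
\[
H=\{i:I_i>xL\},\qquad K=\{j:I_j'>\kappa/x\}.
\]
Since $x\ge1$ and $xL\le\kappa$, we have $|H|+1\le C\kappa/(xL)$ and $|K|+1\le Cx$. The first term of \eqref{eq:eps} is thus at most $C/L$.

Split $\bar v_{H^c,K^c}$ into three parts. The rows with $I_i>x/L$ have squared Frobenius norm at most $C\kappa/d$. In the other rows, the entries not exceeding $1/d$ have squared operator norm at most $C\kappa/d$, by Lemma~\ref{lem:flow}. Each remaining entry is at most $d$ times its square, so these entries have row sums at most $dx/L$ and column sums at most $d\kappa/x$. By Schur's test their squared operator norm is at most the product, which is $\kappa/d$. Hence $\epsilon(H,K)\le C/d$, proving \eqref{eq:eps_bound}.

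\paragraph{Step 2: decomposition.}
From now on $(H,K)$ is the core and $\epsilon\le1$. Write $\bar v^0=\bar v_{H^c,K^c}$. By \eqref{eq:eps}, both $(|H|+1)(|K|+1)$ and $\|\bar v^0\|^2$ are at most $\epsilon\kappa$. For $i\notin H$ we have $I_i\le C|K|+\|\bar v^0\|^2$, and similarly for years. Thus
\begin{equation}
\label{eq:influence}
r_i^2+I_i\le C\epsilon\kappa\quad(i\notin H),\qquad c_j^2+I_j'\le C\epsilon\kappa\quad(j\notin K).
\end{equation}
Decompose $S=\sum v_{ij}\phi_{ij}$ as $S_0+\sum_{j\notin K}B_j+\sum_{i\notin H}A_i$, where
\begin{gather*}
S_0=\sum_{i\in H}r_ia_i+\sum_{j\in K}c_jb_j+\sum_{H\times K}v_{ij}h_{ij},\\
B_j=c_jb_j+\sum_{i\in H}v_{ij}h_{ij},\qquad A_i=r_ia_i+\sum_jv_{ij}h_{ij}.
\end{gather*}
The term $S_0$ is $\cg$-measurable and $\e S_0^2\le C\epsilon\kappa$. Given $\cg$, the $B_j$ are independent and centered. Let $V$ be the collection of all $V_j$, and let $\cg'$ be generated by $V$ and all $U_i$, $\xi_{ij}$ with $i\in H$. The $B_j$ are $\cg'$-measurable. Given $\cg'$, or given $V$ alone, the $A_i$ are independent and centered, with total variance $\Theta=\sum_{i\notin H}\e[A_i^2\mid V]$. With $\bar\Theta=\e[\Theta\mid\cg]$, it follows that
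\begin{equation}
\label{eq:Gamma}
\kappa^2\Gamma(w)=\bar\Theta+\sum_{j\notin K}\e[B_j^2\mid\cg].
\end{equation}
If variables $Y_l$ are conditionally independent and centered, with $\e Y_l^4\le M$, then expanding the fourth power gives $\e(\sum x_lY_l)^4\le3M\|x\|^4$. Conditioning on $U_i$ or on $V_j$, we obtain
\begin{equation}
\label{eq:fourth}
(\e A_i^4)^{1/2}\le C(r_i^2+I_i),\qquad(\e B_j^4)^{1/2}\le C(c_j^2+I_j').
\end{equation}

\paragraph{Step 3: the core nearly determines $\Theta$.}
For $j\notin K$, let $\Theta^{(j)}$ be $\Theta$ with the term $v_{ij}h_{ij}$ deleted from every $A_i$. It does not depend on $V_j$. The Efron--Stein inequality, applied given the $V_j$ with $j\in K$, yields $\e(\Theta-\bar\Theta)^2\le\sum_{j\notin K}\e(\Theta-\Theta^{(j)})^2$. With sums over $i\notin H$,
\[
\Theta-\Theta^{(j)}=\sum_iv_{ij}^2\e[h_{ij}^2\mid V_j]+2\sum_iv_{ij}r_i\e[h_{ij}a_i\mid V_j]+2\sum_{j'\ne j}\sum_iv_{ij}v_{ij'}\e[h_{ij}h_{ij'}\mid V_j,V_{j'}].
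\]
Each conditional expectation has $L^2$ norm at most $\sqrt M$. Given $V_j$, the terms indexed by different $j'$ are independent, and they are centered because $\e[h_{ij'}\mid U_i]=0$. Therefore
\begin{equation}
\label{eq:Theta}
\e(\Theta-\bar\Theta)^2\le C\Big\{\sum_{j\notin K}I_j'^2+\big\|(\bar v^0)^\top|r_{H^c}|\big\|^2+\big\|(\bar v^0)^\top\bar v_{H^c,\cdot}\big\|_F^2\Big\}\le C\epsilon\kappa^2,
\end{equation}
by \eqref{eq:influence}, Lemma~\ref{lem:flow} and $\|\bar v^0\|^2\le\epsilon\kappa$.

\paragraph{Step 4: conditional normality.}
For independent centered $Y_l$, Lindeberg's replacement argument gives
\[
\Big|\e e^{\mathrm it\sum Y_l}-e^{-t^2\sum\e Y_l^2/2}\Big|\le|t|^3\sum\e|Y_l|^3.
\]
By \eqref{eq:influence} and \eqref{eq:fourth}, $\sum\e|A_i|^3+\sum\e|B_j|^3\le C\epsilon^{1/2}\kappa^{3/2}$. We now make four replacements in $\e[e^{\mathrm itS/\sqrt\kappa}\mid\cg]$ and bound each error in $L^1$. Dropping $S_0$ costs $C|t|\epsilon^{1/2}$. Conditioning on $\cg'$ and replacing the factor containing the $A_i$ by $e^{-t^2\Theta/(2\kappa)}$ costs $C|t|^3\epsilon^{1/2}$. Replacing $\Theta$ by the $\cg$-measurable $\bar\Theta$ costs $Ct^2\epsilon^{1/2}$, by \eqref{eq:Theta}. Applying Lindeberg's bound to the $B_j$ given $\cg$ costs $C|t|^3\epsilon^{1/2}$. In view of \eqref{eq:Gamma}, this proves \eqref{eq:clt}.

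\paragraph{Step 5: the variance estimate.}
Write $Y\simeq Y'$ when $\e|Y-Y'|\le C\epsilon^{1/4}\kappa$, and write $\sum\nolimits^0$ for a sum over cells with $i\notin H$ and $j\notin K$. Let $\tilde v=v_{H^c,\cdot}$ and $G=(I-\Pi)\tilde v$, with columns $\tilde v_j$ and $G_j$. The definition of $\Pi$ and Lemma~\ref{lem:flow} give
\[
\mathrm{rank}\,\Pi\le C\epsilon^{-1/2},\qquad\|G\|^2\le\epsilon^{1/2}\kappa,\qquad\|G\|_F^2\le C\kappa.
\]
The vector of row totals $(\sum_jv_{ij}\phi_{ij})_{i\notin H}$ is $A+\tilde vb$. Since $\Pi G=0$,
\[
\|(I-\Pi)(A+\tilde vb)\|^2=\|A\|^2-\|\Pi A\|^2+2A^\top Gb+\|Gb\|^2 .
\]
We treat the four terms in order.

First, $\e(\|A\|^2-\Theta)^2\le\sum\e A_i^4\le C\epsilon\kappa^2$, so $\|A\|^2\simeq\bar\Theta$ by \eqref{eq:Theta}. Second, the $A_i$ are uncorrelated, so $\e\|\Pi A\|^2=\sum\Pi_{ii}\e A_i^2\le C\epsilon^{1/2}\kappa$. Third, conditioning on $V$ and using Cauchy--Schwarz,
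\[
\e(A^\top Gb)^2=\sum_i\e[A_i^2(Gb)_i^2]\le C\epsilon\kappa\|G\|_F^2\le C\epsilon\kappa^2 .
\]
Fourth, the off-diagonal part of $\|Gb\|^2$ has second moment at most $C\|G^\top G\|_F^2\le C\epsilon^{1/2}\kappa^2$. Hence $\|Gb\|^2\simeq\sum_j\|G_j\|^2b_j^2$.

For the years outside $K$, the differences $\|\tilde v_j\|^2-\|G_j\|^2$ are nonnegative and sum to $\|\Pi v_{H^c,K^c}\|_F^2\le C\epsilon^{1/2}\kappa$. Also, $\sum_{j\notin K}\|\tilde v_j\|^2b_j^2$ has variance at most $C\sum_{j\notin K}I_j'^2\le C\epsilon\kappa^2$. Thus
\[
\sum_{j\notin K}\|G_j\|^2b_j^2\simeq\sum\nolimits^0v_{ij}^2\,\e b_j^2 .
\]
For a year $j\in K$ with $n_j$ cells, $\bar\phi_{\cdot j}-b_j$ is an average of $n_j$ uncorrelated centered terms. So $\e|\bar\phi_{\cdot j}^2-b_j^2|\le Cn_j^{-1/2}$. Since $\|G_j\|^2\le Cn_j$,
\[
\sum_{j\in K}\|G_j\|^2\,\e|\bar\phi_{\cdot j}^2-b_j^2|\le C\sum_{j\in K}\|G_j\|\le C\sqrt{|K|\kappa}\le C\epsilon^{1/2}\kappa .
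\]
The years in $K$ therefore cancel against the correction in $Q_1$, and
\[
\kappa^2Q_1(w,\phi)\simeq\bar\Theta+\sum\nolimits^0v_{ij}^2\,\e b_j^2 .
\]
Exchanging sites and years gives $\kappa^2Q_2(w,\phi)\simeq\sum_{j\notin K}\e[B_j'^2\mid\cg]+\sum\nolimits^0v_{ij}^2\,\e a_i^2$, where $B_j'=B_j+\sum_{i\notin H}v_{ij}h_{ij}$. The added terms $h_{ij}$ are independent and centered given $\cg'$, and each is independent of $\cg$. Hence $\e[B_j'^2\mid\cg]=\e[B_j^2\mid\cg]+\sum_{i\notin H}v_{ij}^2\,\e h_{ij}^2$. By \eqref{eq:Gamma},
\[
\kappa^2(Q_1+Q_2)\simeq\kappa^2\Gamma(w)+\sum\nolimits^0v_{ij}^2\,\e\phi_{ij}^2 .
\]
Finally, cells sharing neither a site nor a year are independent. So $\sum\nolimits^0v_{ij}^2\phi_{ij}^2$ has variance at most $C(\sum_{i\notin H}I_i^2+\sum_{j\notin K}I_j'^2)\le C\epsilon\kappa^2$. Subtracting it proves \eqref{eq:var}.\qed

\subsection{Proof of Theorem~\ref{thm:inference}}

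Proposition~\ref{prop:size} gives $\kappa\to\infty$, so $\epsilon\to0$. By Assumption~\ref{as:moments} and Jensen's inequality, the function $\phi$ in \eqref{eq:phi} defines a crossed array with uniformly bounded fourth moments.

\paragraph{Step 1: removing the estimated quantities.}
Fix $w=w^\lambda$ with $\|\lambda\|_1\le1$. The estimate $\hat\Gamma(w,f)$ is a signed sum of five squared seminorms of $f$. Let $N(f)$ denote any of these seminorms, or $|\sum w_{ij}(f_{ij}-\e_\rct f)|$, where in the last case we also allow $w=w^{\one}$. By \eqref{eq:hoeffding} and because projections are contractions, every fixed $f$ satisfies
\begin{equation}
\label{eq:seminorm}
\e N(f)^2\le\ce_{\one}(w)\|f\|_{2,\rct}^2\le C\|f\|_{2,\rct}^2/\kappa .
\end{equation}
Let $f_l$ range over the entries of $\psi D$ and $\psi\psi^\top$, and let $\hat f_l$ be the same functions with $\hat\Delta$ in place of $\Delta$. Assumptions~\ref{as:moments} and~\ref{as:obs} and H\"older's inequality give $\|\hat f_l-f_l\|_{2,\rct}=o_p(1)$ and $\e_\rct[\hat f_l-f_l]=o_p(\kappa^{-1/2})$, where estimated functions are held fixed inside $\e_\rct$. Applying \eqref{eq:seminorm} given the observational data shows that $\hat\beta-\bar\beta$ and $\hat\alpha-\bar\alpha$ are $O_p(\kappa^{-1/2})$.

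We can thus write $\phi=\sum\theta_lf_l$ and $\hat\phi=\sum\hat\theta_l\hat f_l$ with bounded $\theta_l$ and $\hat\theta_l-\theta_l=o_p(1)$. Then
\begin{equation}
\label{eq:plugin}
N(\hat\phi-\phi)\le\sum_l|\hat\theta_l-\theta_l|N(f_l)+\sum_l|\hat\theta_l|N(\hat f_l-f_l)=o_p(\kappa^{-1/2}).
\end{equation}
Moreover,
\[
\e_\rct\hat\phi=\hat\alpha^\top\Psi(\bar\beta-\hat\beta)+o_p(\kappa^{-1/2})=\bar\tau-\hat m^\top\hat\beta+o_p(\kappa^{-1/2}).
\]
Let $Y=(\sqrt\kappa\sum w^s_{ij}\phi_{ij})_{s\in\cs}$ and $\Sigma_n=\mathrm{Cov}(Y\mid\cg)$. The last two displays give
\[
\sqrt\kappa(\hat\tau-\bar\tau)=\hat\lambda^\top Y+o_p(1).
\]
By \eqref{eq:seminorm}, \eqref{eq:plugin} and \eqref{eq:var}, we also have $\kappa\hat\Gamma(w^\lambda,\hat\phi)=\lambda^\top\Sigma_n\lambda+o_p(1)$ for each fixed $\lambda$. Polarization gives convergence of the matrix entries. Removing negative eigenvalues cannot increase the Frobenius distance to $\Sigma_n\succeq0$. Hence $\kappa\hat\Sigma=\Sigma_n+o_p(1)$.

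\paragraph{Step 2: the limit law.}
Since $\e\,\mathrm{tr}\,\Sigma_n\le\e\|Y\|^2\le C$, every subsequence has a further subsequence along which $(Y,\kappa\hat\Sigma,\hat\lambda)$ converges in law, say to $(Y_\infty,\Sigma,\lambda)$. The matrix $\Sigma_n$ is $\cg$-measurable. So for bounded continuous $g$ and any vector $t$, \eqref{eq:clt} gives
\[
\e\big[g(\Sigma_n)e^{\mathrm it^\top Y}\big]-\e\big[g(\Sigma_n)e^{-t^\top\Sigma_nt/2}\big]\to0 .
\]
Thus $Y_\infty$ is $\mathcal N(0,\Sigma)$ given $\Sigma$. In particular, it lies in the range of $\Sigma$.

Being a minimizer is a closed condition, so $\lambda$ almost surely minimizes $\lambda^\top\Sigma\lambda$ over the simplex. By strict convexity of the squared norm, all minimizers share the same value of $\Sigma^{1/2}\lambda$. Hence $\lambda^\top Y_\infty=\lambda_*^\top Y_\infty$, where $\lambda_*$ is the minimizer of least norm and is a function of $\Sigma$ alone. With $\Lambda=\lambda_*^\top\Sigma\lambda_*$, we conclude that along the subsequence
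\begin{equation}
\label{eq:limit}
\big(\sqrt\kappa(\hat\tau-\bar\tau),\ \kappa\hat\sigma^2\big)\stackrel d\to\big(\sqrt\Lambda\,\zeta,\ \Lambda\big),
\end{equation}
where $\zeta$ is standard normal and independent of $\Lambda$. This proves the two rates. For $\delta>0$, the open event $\sqrt\Lambda|\zeta|<z_{1-\alpha/2}\sqrt{\Lambda+\delta}$ contains the event $|\zeta|\le z_{1-\alpha/2}$. The portmanteau theorem gives the coverage claim.

\paragraph{Step 3: exactness.}
It remains to show that \eqref{eq:nondegenerate} implies $\Lambda>0$ almost surely. Let $w^\circ$ be $w$ with its entries in $H\times K$ set to zero. Let $u^1,\dots,u^d$ be a Frobenius-orthonormal basis of the span of the $(w^s)^\circ$, so that $d\le|\cs|$. Then $(w_{ij}^\circ)^2\le\|w^\circ\|_F^2\sum_l(u_{ij}^l)^2$ for every $w=w^\lambda$. All bounds below hold simultaneously over the simplex.

Put $\sigma_{ij}^2=\var(\phi_{ij}\mid U_i,V_j)$. Conditioning further on all $U_i$ and $V_j$ shows that for any $x>0$,
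\[
\Gamma(w)\ge\sum(w_{ij}^\circ)^2\,\e[\sigma_{ij}^2\mid\cg]\ge x\|w^\circ\|_F^2\Big\{1-\sum_{l,i,j}(u^l_{ij})^2\Pr(\sigma_{ij}^2<x\mid\cg)\Big\}.
\]
The subtracted sum has mean $d\Pr(\sigma_{ij}^2<x)$, whose limit superior tends to zero as $x\downarrow0$. Hence $\|w^\circ\|_F^2\le O_p(1)\Gamma(w)$. Next,
\[
\var\Big(\sum w_{ij}h_{ij}\,\Big|\,\cg\Big)\le\|w^\circ\|_F^2\sum_l\e\Big[\Big(\sum u_{ij}^lh_{ij}\Big)^2\,\Big|\,\cg\Big]\le O_p(1)\Gamma(w).
\]
The additive part of $\sum w_{ij}\phi_{ij}$ has conditional variance $s_1\sum_{i\notin H}w_{i\cdot}^2+s_2\sum_{j\notin K}w_{\cdot j}^2$. By the triangle inequality, this too is at most $O_p(1)\Gamma(w)$. The remaining terms of $\ce_s(w)$ come from the core and total at most $C\epsilon/\kappa$. Therefore
\[
\kappa R(s)\le\kappa\ce_s(w)\le C\epsilon+O_p(1)\,\kappa\Gamma(w).
\]
So $\min_\lambda\lambda^\top\Sigma_n\lambda$ is bounded away from zero in probability. Thus $\Lambda>0$ almost surely, and \eqref{eq:limit} gives the normal limit.\qed

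\subsection{Proof of Theorem~\ref{thm:efficiency}}

For (a), choose $s'\in\cs$ with $s\le s'\le(1+\eta)s$. Then
\[
\e\min_\lambda\lambda^\top\Sigma_n\lambda\le\kappa\ce_s(w^{s'})\le\kappa R(s')\le(1+\eta)\kappa R(s).
\]
Pass to a subsequence along which \eqref{eq:limit} holds and $\kappa R(s)\to\varrho\in[1/M,M]$. Fatou's lemma gives $\e\Lambda\le(1+\eta)\varrho$. The truncated risk converges to $\e\min\{\Lambda\zeta^2/\varrho,A\}\le1+\eta$.

For (b), let $\omega(x)=\bar\alpha^\top\psi(\Delta(x))$, so that $\bar\tau=\e_\rct[\omega(X)D]$. Choose $c>0$ so small that $\pi=\Pr_\rct(|\omega|>c)$ satisfies
\[
s_0':=\pi(s_0+s_1+s_2)-s_1-s_2\ge(1-\eta)s_0 .
\]
Let $W_{ij}=\theta+a_i+b_j+e_{ij}$, with independent centered normal effects of variances $s_1$, $s_2$ and $s_0'$. Draw the $X_{ij}$ i.i.d.\ from the given experimental distribution, independently of $W$, and set
\[
D_{ij}=W_{ij}\,\frac{1\{|\omega(X_{ij})|>c\}}{\pi\,\omega(X_{ij})}.
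\]
Then $\bar\tau=\theta$, and $\e_\rct D^4$ is bounded for $|\theta|\le1$. At $\theta=0$ we have $\bar\beta=0$ and $\phi_{ij}=W_{ij}1\{|\omega(X_{ij})|>c\}/\pi$. Its main effects are $a_i$ and $b_j$, and its variance is $(s_0'+s_1+s_2)/\pi=s_0+s_1+s_2$. Its variance components are therefore $s$.

The data are a randomization of $W$. With $s'=(s_0',s_1,s_2)$, the statistic $\sum w_{ij}^{s'}W_{ij}\sim\mathcal N(\theta,R(s'))$ is sufficient for $\theta$ in the model for $W$, and $R(s')\ge(1-\eta)R(s)$. Estimating $t=\theta/\sqrt{R(s)}$ is thus at least as hard as estimating $t$ from one $\mathcal N(t,1-\eta)$ observation. In that problem, the minimax risk over $t^2\le A$ under the loss $\min\{(T-t)^2,A\}$ tends to $1-\eta$ as $A\to\infty$. This is the classical Gaussian shift bound (van der Vaart, 1998, Chapter 8).\qed

\section{The limit of mixed model calibration}
\label{app:mixed}

Here we prove Proposition~\ref{prop:mixed}. Constants may depend on $F$ and on the compact set. Let $z$ and $D$ be the vectors of $\Delta(X_{ij})$ and $D_{ij}$, and let $d$ be the largest number of cells in a site or year. The GLS slope is $\hat b=z^\top P_sD/z^\top P_sz$, and
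\[
\hat\tau_{\rm mix}(s)=(w^s)^\top D+\big(\e_\obs\Delta-(w^s)^\top z\big)\hat b,\qquad w^s=R(s)\Omega_s^{-1}\one .
\]
K\"onig's theorem gives $\nu\ge n/d\to\infty$. For fixed $s$, both weighted means therefore converge to their expectations.

Let $Z=[Z_0,Z_1,Z_2]$. By \eqref{eq:hoeffding}, the centered vectors $z$ and $D$ equal $Zx$ and $Zy$, where $x$ and $y$ stack at most $3n$ uncorrelated terms. Since $P_s\one=0$, we have $z^\top P_sD=x^\top N_sy$ with $N_s=Z^\top P_sZ$. Its mean is $n\sum t_kC_k$. Also $\|N_s\|\le C$, because $ZZ^\top\preceq C\Omega_s$.

Suppose first that $D$ is bounded. Resampling one latent variable changes at most $d+1$ coordinates of $x$ and $y$, by bounded amounts. If $x',y'$ are the new vectors, the form changes by $(x'-x)^\top N_sy+x'^\top N_s(y'-y)$. The mean square of this change is at most $Cd$ times the sum of $\e\{(N_sx)_l^2+(N_sy)_l^2\}$ over the affected coordinates $l$. Each coordinate is affected by at most three latent variables. The Efron--Stein inequality therefore gives $\var(x^\top N_sy)\le Cdn=o(n^2)$. For general $D$, truncation changes the form in $L^1$ by at most $Cn$ times the $L^2$ truncation error. Thus
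\[
n^{-1}z^\top P_sD=\sum t_kC_k+o_p(1),\qquad n^{-1}z^\top P_sz=\sum t_kS_k+o_p(1).
\]
The $t_k$ are bounded. Since $\mathrm{tr}\,\Omega_s^{-1}\ge n^2/\mathrm{tr}\,\Omega_s$, we have $t_0\ge1/(s_0+s_1+s_2)-1/(ns_0)$, so the denominator is bounded away from zero. This proves the result for fixed $s$.

For uniformity, cover the compact set by finitely many boxes $\{s':s\le s'\le(1+\eta)s\}$ with $\eta\le1/4$. Because $u^\top P_su=\min_c(u-c\one)^\top\Omega_s^{-1}(u-c\one)$, we have $P_s/(1+\eta)\preceq P_{s'}\preceq P_s$ on a box. So $\|N_s-N_{s'}\|\le C\eta$, and letting $\eta\to0$ gives uniformity for the quadratic forms.

For the weighted means, write $\Omega_{s'}=\Omega_s^{1/2}(I+\sum_k\delta_kJ_k)\Omega_s^{1/2}$, where $0\le\delta_k\le\eta$ and $J_k=s_k\Omega_s^{-1/2}Z_kZ_k^\top\Omega_s^{-1/2}$ has norm at most one. Let $g$ be the centered vector $z$ or $D$, and expand $\one^\top\Omega_{s'}^{-1}g$ as a Neumann series. There are $3^l$ terms of order $l$. Each is a coefficient of size at most $\eta^l$ times a variable that does not depend on $s'$ and has $L^2$ norm at most $C\|\Omega_s^{-1/2}\one\|\le C\sqrt\kappa$. Multiplying by $R(s')\le C/\kappa$ gives $\e\sup_{s'}|(w^{s'})^\top g|\le C\kappa^{-1/2}\to0$ on each box.\qed

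\end{document}
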